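# Global Convergence of Adam on Highly Degenerate Polynomials: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. (2026) proved that Adam with a constant learning rate converges locally and linearly on $x^k/k$ when $\beta_1<\beta_2^{k/(2(k-2))}$ and $\beta_2$ is not too small. They left the basin of attraction and the case of coupled losses open. We prove that for $\beta_2$ near 1 the same curve is an exact global threshold. Below the curve, and also on it, Adam with the standard initialization converges linearly from every $x_0\neq0$ for all sufficiently small learning rates. Above it, almost no initial state gives a convergent trajectory. Outside a strip of width $O((1-\beta_2)^2)$, we give a basin with explicit constants. We then show that the threshold and the rate persist at non-separable, non-convex degenerate minima in every dimension. The proofs use a Lyapunov function that the second-moment update can only decrease, Moser's twist theorem, and a volume estimate.

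## 1 Introduction

Adam (Kingma and Ba, 2015) can converge linearly at minima where gradient descent is only polynomially fast. Bai et al. (2026) established this for $L(x)=x^k/k$ with $k\ge4$ even. In normalized variables they found a fixed point at which $x_t$ contracts by the factor $q=\beta_2^{1/(2(k-2))}$ per step. Their main theorem determines when this point is linearly stable. Apart from a corner of small $\beta_2$, the condition is $\beta_1<q^k$.

That theorem concerns states close to the fixed point, and the standard initialization $m_0=g_0$, $v_0=g_0^2$ need not be close to it. Their experiments suggest convergence from this initialization, but their global theorem covers only $\beta_1=0$, and their Remark 4.3 leaves the basin with momentum undetermined. Instability of one fixed point also does not exclude convergence by another route. Finally, their analysis is one-dimensional. **We ask whether the curve $\beta_1=q^k$ separates convergence from non-convergence for the full nonlinear dynamics.**

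This paper contributes the following.

(i) **A sharp global threshold.** For $\beta_2$ near 1 and every $\beta_1\le q^k$, Adam converges on $x^k/k$ at rate $q^t$ from the standard initialization, provided $\eta/|x_0|$ is small (Theorem 4.2). This includes the critical line $\beta_1=q^k$, where linearization is inconclusive. Theorem 4.3 gives explicit constants away from that line.

(ii) **Coupled losses.** At a minimum whose leading term is any positive definite form of degree $k$, we prove a local criterion that reduces to that of Bai et al. in dimension one (Theorem 5.1). We also prove convergence from arbitrary initial states when $\eta$ is small and $1-\beta_2=O(\eta)$ (Theorem 5.2).

(iii) **A converse.** In every dimension and for every $\beta_2\in(0,1)$, convergence to the minimum occurs only on a null set when $\beta_1>q^k$. For $0<\beta_1\le q^k$, the rate $q^t$ is almost never beaten (Theorem 6.1).

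## 2 Related Works

**Adam at Degenerate Minima.** The closest works are Bai et al. (2026) and Tang et al. (2026). The latter substitute $x_t=q^ty_t$ and obtain a limiting second-order recurrence for $|x|^n$ with real $n>2$. They recover the stability boundary by linearizing at its fixed points. We use the same substitution, but keep the exact system and analyze it away from the fixed points. Table 1 compares the results.

**Other Convergence Results for Adam.** Zhang et al. (2022) treat decaying learning rates. Barakat and Bianchi (2021) obtain polynomial rates at degenerate critical points for the Adam ODE with $\varepsilon>0$. Vaswani et al. (2026) prove linear rates when the Hessian is bounded by a multiple of the loss, which fails at a zero of finite order. Periodic orbits of Adam are studied by Bock and Weiß (2019) and Fong and Yang (2026).

**Growing Step Sizes.** Ho et al. (2022) showed that gradient descent with a prescribed exponentially growing step converges linearly on convex losses satisfying a homogeneity condition. Davis and Drusvyatskiy (2026) obtain near-linear rates with adaptive steps under fourth-order growth. For Adam the step depends on the trajectory, differs between coordinates, and interacts with momentum.

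**Tools.** The energy estimate in Appendix A.1 is classical for the heavy-ball method (Zavriev and Kostyuk, 1993) and has a known analogue for the Adam ODE (da Silva and Gazeau, 2020). França et al. (2020) view momentum as a damped symplectic integrator. We construct invariant curves by comparing a map with a Hamiltonian flow and applying the theorem of Moser (1962), as Aharonov and Elias (1990) do for parabolic fixed points.

*Table 1: Linear convergence results for Adam at minima of order $k$. Restrictions on $\beta_2$ are given in the respective statements.*

| Result | Loss | Momentum | Initial state |
|---|---|---|---|
| Bai et al., Thm. 4.1 | one-dimensional | $\beta_1<q^k$ | near a fixed point |
| Bai et al., Thm. 5.7 | one-dimensional | $\beta_1=0$ | explicit basin |
| Tang et al. | one-dimensional | $\frac12<\beta_1<q^k$ | attracted to a fixed point |
| Theorem 4.2 | one-dimensional | $\beta_1\le q^k$ | includes standard, $\eta$ small |
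| Theorem 5.1 | coupled, any dimension | $\beta_1<q^k$ | an open set |
| Theorem 5.2 | coupled, any dimension | $\beta_1\le(1-\eta/M)q^k$ | arbitrary, $\eta$ small |

## 3 Preliminaries and Problem Setup

### 3.1 The Model Problem: Minima of Order $k$

Throughout, $k\ge4$ is even, $|\cdot|$ is the Euclidean norm, and $|w|_Q^2=\langle w,Qw\rangle$.

**Assumption 3.1.** The loss $L\in C^2(\mathbb R^d)$ satisfies $L(0)=0$, $\nabla L(0)=0$, and $\nabla^2L(x)=\nabla^2P(x)+O(|x|^{k-1})$ as $x\to0$. Here $P$ is a homogeneous polynomial of degree $k$ that is positive away from $0$.

Integration and Euler's identity give, near the origin,

$$
\begin{gathered}
L\asymp|x|^k,\qquad |\nabla L|\asymp|x|^{k-1},\qquad \|\nabla^2L\|=O(|x|^{k-2}),\\
\nabla L-\nabla P=O(|x|^k),\qquad \langle x,\nabla L\rangle-kL=O(|x|^{k+1}).
\end{gathered}\tag{1}
$$

### 3.2 The Algorithm

We use the model of Bai et al.: exact gradients, $\varepsilon=0$, and no bias correction. Let $\eta>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $g_t=\nabla L(x_t)$. With coordinatewise operations,

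$$
x_{t+1}=x_t-\eta\frac{m_t}{\sqrt{v_t}},\qquad m_{t+1}=\beta_1m_t+(1-\beta_1)g_{t+1},\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_{t+1}^2.\tag{2}
$$

The initial state $(x_0,m_0,v_0)$ lies in $\mathcal S=\mathbb R^d\times\mathbb R^d\times(0,\infty)^d$. "Null" and "almost every" refer to Lebesgue measure on $\mathcal S$. The *standard initialization* is $m_0=g_0$, $v_0=g_0^2$, defined when no coordinate of $g_0$ vanishes. We write

$$
q=\beta_2^{\frac1{2(k-2)}},\qquad \mu=\beta_1q^{-k},\qquad \kappa=(1-q)(1-\mu q).\tag{3}
$$

The critical line is $\mu=1$.

## 4 Global Convergence of Adam on Degenerate Monomials

**Rescaled State Space Dynamics.** The following reduction holds in any dimension. Put

$$
A_t=\frac{\operatorname{diag}(\sqrt{v_t})}{\eta(1-\beta_1)},\qquad p_t=-\frac{m_t}{1-\beta_1},\qquad \Delta_t=x_{t+1}-x_t.
$$

Then (2) gives

$$
A_t\Delta_t=p_t,\qquad p_t=\beta_1p_{t-1}-g_t,\qquad A_t\succeq\sqrt{\beta_2}\,A_{t-1}.\tag{4}
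$$

Let $y_t=q^{-t}x_t$, $\pi_t=q^{-(k-1)t}p_t$, $B_t=q^{-(k-2)t}A_t$ and $L_t(y)=q^{-kt}L(q^ty)$. Since $q^{k-2}=\sqrt{\beta_2}$,

$$
qy_{t+1}=y_t+B_t^{-1}\pi_t,\qquad \pi_t=\mu q\,\pi_{t-1}-\nabla L_t(y_t),\qquad B_t\succeq B_{t-1}.\tag{5}
$$

**Why Adam Converges From Far Away.** Define $w_t=y_{t+1}-y_t$ and

$$
W_t(y)=L_t(y)-\frac\kappa2|y|_{B_t}^2,\qquad H_t=W_t(y_{t+1})+\frac{\mu q}2|w_t|_{B_t}^2.\tag{6}
$$

The next lemma shows that $y_t$ follows a heavy-ball method with momentum $\mu$ on $W_t$, which is a double well for the monomial loss. Early in training $B_t$ may grow by an arbitrarily large factor. The lemma shows that this growth never raises the energy.

**Lemma 4.1 (Monotonicity in the Second Moment).** Let $\mu\le1$ and $t\ge1$. Put $\hat w_t=(1-q)y_t+B_t^{-1}\pi_{t-1}$ and $e_t=L_t(y_t)-L_{t-1}(y_t)$, so that $e_t=0$ when $L=P$. Then

$$
qB_tw_t=\mu qB_t\hat w_t-\nabla W_t(y_t),\tag{7}
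$$

$$
W_t(y_t)+\frac{\mu q}2|\hat w_t|_{B_t}^2\le H_{t-1}+e_t.\tag{8}
$$

*Proof.* By (5), $qB_tw_t=(1-q)B_ty_t+\mu q\pi_{t-1}-\nabla L_t(y_t)$. Substituting $\pi_{t-1}=B_t(\hat w_t-(1-q)y_t)$ gives (7). Next, expand

$$
\begin{aligned}
\Psi(y,\pi,B)&:=-\frac\kappa2|y|_B^2+\frac{\mu q}2\big|(1-q)y+B^{-1}\pi\big|_B^2\\
&=-\frac{\kappa'}2|y|_B^2+\mu q(1-q)\langle y,\pi\rangle+\frac{\mu q}2|\pi|_{B^{-1}}^2,
\end{aligned}\tag{9}
$$

where

$$
\kappa'=\kappa-\mu q(1-q)^2=(1-q)\big(1-\mu q(2-q)\big)\ge(1-q)(1-\mu)\ge0.
$$

Thus $\Psi$ is non-increasing in $B$. The left side of (8) is $L_t(y_t)+\Psi(y_t,\pi_{t-1},B_t)$. Since $w_{t-1}=(1-q)y_t+B_{t-1}^{-1}\pi_{t-1}$, the right side is $L_t(y_t)+\Psi(y_t,\pi_{t-1},B_{t-1})$. ∎

**The Global Threshold.** For $d=1$, $L=x^k/k$ and $x_t\ne0$, write

$$
\omega_t=\frac{m_t}{x_t^{k-1}},\qquad u_t=\frac{\eta x_t^{k-2}}{\sqrt{v_t}}.
$$

These are the variables $\omega_t$ and $\eta\lambda_t$ of Bai et al. The standard initialization has $\omega_0=1$ and $u_0=\eta/|x_0|$.

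**Theorem 4.2 (Sharp Global Threshold).** Let $d=1$ and $L(x)=x^k/k$. There are constants $\bar\beta_k<1$ and $c_k>0$, depending only on $k$, with the following properties.

(i) **Convergence.** Let $\beta_2\ge\bar\beta_k$ and $\beta_1\le\beta_2^{k/(2(k-2))}$. Then $x_t=O(q^t)$ for every initial state with

$$
x_0\ne0,\qquad u_0\le c_k,\qquad u_0|\omega_0|\le\sqrt{1-\beta_1}.\tag{10}
$$

This covers the standard initialization for every $x_0\ne0$ and every $\eta\le\min\{c_k,\sqrt{1-\beta_1}\}\,|x_0|$.

(ii) **Non-convergence.** Let $\beta_2\in(0,1)$ and $\beta_1>\beta_2^{k/(2(k-2))}$. Then for almost every initial state,

$$
\limsup_{t\to\infty}|x_{t+1}-x_t|\ge\eta\,\frac{1-\beta_1}{1+\beta_1}.
$$

See Appendix A for the proof. As $\mu\to1$, the dissipation in (7) no longer dominates the discretization error. The proof therefore uses a region bounded by invariant curves in place of a sublevel set of $H_t$, and we do not compute its constants. Away from the critical line, $H_t$ itself suffices.

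**Theorem 4.3 (Explicit Basin of Attraction).** Let $d=1$ and $L(x)=x^k/k$. Suppose that

$$
\mu<1,\qquad k(k-1)\kappa\le2q(1-\mu),\tag{11}
$$

and that $x_0\ne0$, $0\le\omega_0\le1$ and $u_0\le(1-\mu)/(2k)$.

(i) **Convergence.** The sequence $x_t/q^t$ has a finite limit $y_\infty$.

(ii) **Exact rate.** If $y_\infty\ne0$, then $x_{t+1}/x_t\to q$, and $(\omega_t,u_t)$ tends to the fixed point $\big(\frac{1-\beta_1}{1-\mu q},\frac{\kappa}{1-\beta_1}\big)$ of Bai et al.

(iii) **Nonzero limit.** We have $y_\infty\ne0$ if also $u_0\le(1-q)(1-\mu)/(1-\beta_1)$. When $\beta_1>0$, we have $y_\infty\ne0$ for almost every admissible initial state without this extra bound.

See Appendix B for the proof.

**Remark 4.4 (Size of the explicit region).** As $\beta_2\to1$, condition (11) omits only a strip of width $O((1-\beta_2)^2)$ below the critical line. For $k=4$ and $\beta_2=0.999$, it holds for all $\beta_1\le0.999-4\cdot10^{-7}$. For $k=4$, $x_0=1$, $\eta=10^{-3}$ and $\beta_1=0.9$, part (i) covers the standard initialization for every $\beta_2\in[0.91,1)$.

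**Remark 4.5 (Some initial states must be excluded).** For all hyperparameters there is the familiar two-cycle

$$
x_t=(-1)^t\,\frac\eta2\,\frac{1-\beta_1}{1+\beta_1},\qquad m_t=\frac{1-\beta_1}{1+\beta_1}\,g_t,\qquad v_t=g_t^2.
$$

It rules out convergence from all of $\mathcal S$. Its step length equals the bound in Theorem 4.2(ii).

## 5 Beyond One Dimension: Coupled Degenerate Minima

### 5.1 A Local Criterion

In several dimensions the limiting direction of $x_t$ depends on the limiting preconditioner. Call $(y^*,D)$ a *profile* if $y^*\ne0$, $D$ is a positive diagonal matrix, and $\nabla P(y^*)=Dy^*$. Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $D^{-1}\nabla^2P(y^*)$, which are real.

**Theorem 5.1 (Local Convergence in Any Dimension).** Let $L$ satisfy Assumption 3.1.

(i) **Criterion.** Suppose that $\mu<1$ and that some profile satisfies

$$
0<\kappa(\nu_j-1)<2q(1+\mu)\qquad(1\le j\le d).\tag{12}
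$$

Then for every $\eta>0$ there is a nonempty open set of initial states from which $x_t/q^t$ converges to a nonzero vector.

(ii) **Existence.** Every $P$ has a profile with all $\nu_j>1$. With $\nu=\max_j\nu_j$, part (i) then applies whenever

$$
\beta_2>\Big(\frac{\nu-1}{\nu+1}\Big)^{2(k-2)},\qquad \beta_1<\beta_2^{\frac k{2(k-2)}}.
$$

See Appendix C for the proof. For $d=1$ we have $\nu=k-1$, and the hypotheses of (i) become

$$
\frac{(k-2)/q-k}{k-(k-2)q}<\mu<1.
$$

These are exactly the two stability conditions in Theorem 4.1 of Bai et al.

### 5.2 Arbitrary Initial States

**Theorem 5.2 (Convergence From Any Compact Set).** Let $L$ satisfy Assumption 3.1. Suppose that $L(x)\to\infty$ as $|x|\to\infty$, and that $\langle x,\nabla L(x)\rangle>0$ for $x\ne0$. For every compact $\mathcal C\subset\mathcal S$ and every $M\ge1$, there are $\eta_0,C_*>0$ such that if

$$
\eta\le\eta_0,\qquad 1-\beta_2\le M\eta,\qquad \beta_1\le\Big(1-\frac\eta M\Big)\beta_2^{\frac k{2(k-2)}},\tag{13}
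$$

then every trajectory starting in $\mathcal C$ satisfies $|x_t|\le C_*q^t$ for all $t\ge0$.

See Appendix D for the proof.

**Remark 5.3 (Scope).** The theorem covers every positive definite form of degree $k$, convex or not, and every convex loss satisfying Assumption 3.1. It applies to the standard initialization wherever that is defined. The constant $C_*$ is uniform over (13), so accuracy $\epsilon$ takes $O((1-\beta_2)^{-1}\log(1/\epsilon))$ steps with hyperparameters independent of $\epsilon$.

## 6 Phase Diagram of the Nonlinear Dynamics

The following statements do not assume that the trajectory is near a fixed point.

**Theorem 6.1 (Rigidity of the Rate and the Threshold).** Let $L$ satisfy Assumption 3.1, and let $\eta>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$.

(i) **Convergence is always linear.** If $x_t\to0$, then $x_t=O(q^t)$, and $v_t/\beta_2^t$ has a finite positive limit.

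(ii) **Above the threshold.** If $\beta_1>q^k$, the initial states with $x_t\to0$ form a null set.

(iii) **The rate is exact.** If $0<\beta_1\le q^k$, the initial states with $x_t=o(q^t)$ form a null set.

(iv) **Otherwise large steps recur.** If $L=P$ and $x_t\not\to0$, then $\limsup_t\|\Delta_t\|_\infty\ge\eta\frac{1-\beta_1}{1+\beta_1}$.

The proof, in Appendix E, uses none of the other theorems. For RMSProp, the weaker conclusion $v_t/v_{t-1}\to\beta_2$ is Lemma 5.4 of Bai et al.

Part (ii) explains why the threshold does not depend on the dimension. One Adam step multiplies volume by $(\beta_1\beta_2)^d$. Convergent trajectories must fit in boxes whose volume is multiplied by $(q^k\beta_2)^d$ per step. A set of positive volume cannot do this when $\beta_1>q^k$. In particular, Adam fails to converge from almost every state in both the spike regime and the oscillation regime of Bai et al.

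## 7 Discussion and Conclusion

**Limitations.** The global results do not cover the whole local stability region when $\beta_2$ is small. Inside the strip omitted by (11) we prove $x_t=O(q^t)$, but not convergence of $x_{t+1}/x_t$. Theorem 5.2 ties $\beta_2$ to $\eta$ and excludes the critical line. The null-set statements concern the full state space, so they do not decide the fate of an individual standard initialization. We do not treat bias correction, $\varepsilon>0$, noise, or minima that mix quadratic and degenerate directions.

**Conclusion.** For $\beta_2$ near 1, Adam converges on $x^k/k$ from a set of positive measure if and only if $\beta_1\le\beta_2^{k/(2(k-2))}$. In that case the set contains every standard initialization with $\eta/|x_0|$ small. For $\beta_2$ near 1 and off the critical line, the same threshold holds at every minimum satisfying Assumption 3.1, in every dimension.

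## Appendix A. Proof of the Global Threshold Theorem 4.2

### A.1 Prerequisites: Energy Estimates

**Lemma A.1 (One Heavy-Ball Step).** Let $F\in C^2(\mathbb R^d)$, $Q\succ0$, $0\le\beta<1$ and $0\le\ell\le2(1-\beta)$. Suppose that $Qw=\beta Q\hat w-\nabla F(y)$, and put $F_*=F(y)+\frac\beta2|\hat w|_Q^2$.

(a) If $\nabla^2F\preceq\ell Q$ on the segment $[y,y+w]$, then

$$
F(y+w)+\frac\beta2|w|_Q^2\le F_*-\Big(1-\beta-\frac\ell2\Big)|w|_Q^2.
$$

(b) Let $U\ni y$ be open, with $\nabla^2F\preceq\ell Q$ on $U$ and $F>F_*$ on $\partial U$. Then $[y,y+w]\subset U$, so (a) applies.

*Proof.* We have

$$
\langle\nabla F(y),w\rangle=\beta\langle Q\hat w,w\rangle-|w|_Q^2\le\frac\beta2|\hat w|_Q^2-\Big(1-\frac\beta2\Big)|w|_Q^2.
$$

If the Hessian bound holds between $y$ and $y+sw$, where $0\le s\le1$, Taylor's theorem gives

$$
F(y+sw)\le F_*-s\Big(1-\frac\beta2-\frac\ell2\Big)|w|_Q^2\le F_*.
$$

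Taking $s=1$ proves (a). In (b), the first point at which the segment met $\partial U$ would violate this inequality. ∎

Now let $\mu\le1$, and define

$$
b=\beta_1\beta_2^{-1/4}=\mu q^{k/2+1},\qquad K_t=|\Delta_t|_{A_t}^2,\qquad E_t=L(x_{t+1})+\frac b2K_t.
$$

Then $b\le\mu$ and $b\le\sqrt{\beta_1}$, so $1-b\ge(1-\beta_1)/2$. With $\hat w=\beta_2^{1/4}A_t^{-1}p_{t-1}$, relation (4) gives $A_t\Delta_t=bA_t\hat w-g_t$ and $|\hat w|_{A_t}^2\le K_{t-1}$. Hence Lemma A.1 applies with $F=L$, $Q=A_t$, $\beta=b$ and $F_*\le E_{t-1}$. Under the hypotheses of either part,

$$
E_t\le E_{t-1}-(1-b-\ell/2)K_t.\tag{14}
$$

**Lemma A.2 (Bounded Effective Curvature Suffices).** Let $d=1$, $L=x^k/k$ and $\mu\le1$. Suppose that $\max\{y_t^{k-2},y_{t+1}^{k-2}\}\le\Theta B_t$ for all $t\ge1$, where $(k-1)\Theta<2(1-b)$. Then $y_t$ is bounded and $B_t$ has a finite limit.

*Proof.* The hypothesis gives $L''\le(k-1)\Theta A_t$ between $x_t$ and $x_{t+1}$. By (14), $E_t$ is non-increasing and $K_t\to0$. So $x_t$, $v_t$ and $A_t$ are bounded, and $p_t^2=A_tK_t\to0$. Then $g_t=\beta_1p_{t-1}-p_t\to0$, so $x_t\to0$. Apply Theorem 6.1(i). ∎

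### A.2 Prerequisites: Invariant Curves

We use the small twist theorem of Moser (1962) in the following form.

**Theorem A.3 (Moser).** Let $\Omega\in C^\infty([1,2])$ satisfy $\Omega'>0$, and let $\epsilon>0$. There are an integer $l$ and a number $\delta_0>0$, both independent of $h\in(0,1]$, with the following property. Consider a smooth map

$$
(\phi,r)\mapsto\big(\phi+h\Omega(r)+hF_1(\phi,r),\ r+hF_2(\phi,r)\big)
$$

defined on $(\mathbb R/2\pi\mathbb Z)\times[1,2]$. Suppose that $\|F_1\|_{C^l}+\|F_2\|_{C^l}<\delta_0$, and that every closed curve $r=\rho(\phi)$ in this annulus meets its image. Then the annulus contains a closed curve

$$
s\mapsto\big(s+f_1(s),\ r_0+f_2(s)\big),\qquad r_0\in[1,2],\qquad \|f_1\|_{C^2}+\|f_2\|_{C^2}<\epsilon,
$$

that is mapped onto itself.

### A.3 A Common Trapping Region

Let $f(\xi)=\xi^{k-1}-a\xi$ and $\mathcal E(\xi,\zeta)=\xi^k/k+\zeta^2/2$. We will factor one Adam step into three maps of the plane. The first is the leapfrog map $V(\xi,\zeta)=(\xi^+,\zeta^+)$, where

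$$
\xi^+=\xi+h\zeta-\frac{h^2}2f(\xi),\qquad \zeta^+=\zeta-\frac h2f(\xi)-\frac h2f(\xi^+).
$$

The other two describe damping and the second-moment update:

$$
G_\mu(\xi,\zeta)=(\xi,\mu\zeta),\qquad S_\lambda(\xi,\zeta)=\big(\lambda\xi,\ \gamma\lambda\xi+\lambda^{k-1}(\zeta-\gamma\xi)\big).
$$

**Lemma A.4.** There is $\delta\in(0,1]$, depending only on $k$, such that the following holds whenever $0<h\le\delta$ and $|a|,|\gamma|\le\delta$. Some set $\mathcal T$ with

$$
\{\mathcal E\le1/2\}\subset\mathcal T\subset\{\mathcal E\le3\}
$$

is mapped into itself by $V$, by every $G_\mu$ with $0\le\mu\le1$, and by every $S_\lambda$ with $0<\lambda\le1$.

*Proof.* **Step 1: an invariant curve.** The flow $\dot\xi=\zeta$, $\dot\zeta=-\xi^{k-1}$ traverses the curve $\mathcal E=r$ with angular frequency $\Omega(r)=\Omega(1)r^{1/2-1/k}$, by scaling. Thus $\Omega'>0$. Let $\phi$ be $\Omega(r)$ times the travel time from the positive $\zeta$-axis. Then $(\phi,r)$ are smooth coordinates on the punctured plane, in which the flow is $\dot\phi=\Omega(r)$, $\dot r=0$.

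The map $V$ is polynomial in $(\xi,\zeta,h,a)$ and is the identity at $h=0$. Its $h$-derivative at $h=a=0$ is the vector field above. So for $1\le r\le2$ and small $(h,a)$, it has the form in Theorem A.3, with $F_1,F_2$ smooth in $(\phi,r,h,a)$ and zero at $h=a=0$. Their $C^l$ norms therefore tend to zero with $(h,a)$.

As a composition of three shears, $V$ is an area-preserving diffeomorphism of the plane, and it fixes $0$. A Jordan curve around $0$ and its image enclose domains of equal area that both contain $0$. The two curves must therefore meet.

Hence, for any $\epsilon>0$ and all sufficiently small $h$ and $|a|$, there is an invariant curve $\Gamma$. After reparametrization, it is a graph $r=\rho(\phi)$ with $\|\rho-r_0\|_{C^2}=O(\epsilon)$. The closed domain $\mathcal T_0$ that it bounds satisfies $V(\mathcal T_0)=\mathcal T_0$.

**Step 2: the shape of $\mathcal T_0$.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[1/2,3]$ and supported in $(1/4,4)$. Set

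$$
\psi=\mathcal E-r_0-\chi(\mathcal E)\big(\rho(\phi)-r_0\big).
$$

Then $\|\psi-(\mathcal E-r_0)\|_{C^2(\mathbb R^2)}=O(\epsilon)$, with a constant depending only on $k$. For small $\epsilon$ we have $\mathcal T_0=\{\psi\le0\}$, and this set lies between $\{\mathcal E\le1/2\}$ and $\{\mathcal E\le3\}$. Also $\partial_\zeta^2\psi>0$ everywhere, so each vertical section of $\mathcal T_0$ is an interval or is empty.

The map $S_{e^{-\tau}}$ is the time-$\tau$ flow of the vector field

$$
X_\gamma=\big(-\xi,\ -(k-1)\zeta+(k-2)\gamma\xi\big).
$$

On $\Gamma$,

$$
X_0\cdot\nabla\mathcal E=-\xi^k-(k-1)\zeta^2\le-k\mathcal E\le-k/2.
$$

Fix $\epsilon$ small, and then $\delta$ small. Then $X_{\pm\gamma}\cdot\nabla\psi<0$ on $\Gamma$, so $\mathcal T_0$ is forward invariant under both flows.

**Step 3: symmetrization.** Let $\mathcal R(\xi,\zeta)=(\xi,-\zeta)$ and $\mathcal T=\mathcal T_0\cap\mathcal R\mathcal T_0$. The required inclusions hold because $\mathcal E\circ\mathcal R=\mathcal E$. Since $\mathcal RV\mathcal R=V^{-1}$, the set $\mathcal T$ is invariant under $V$. Since $\mathcal R$ conjugates $X_\gamma$ to $X_{-\gamma}$, we have $S_\lambda\mathcal T\subset\mathcal T$. Each nonempty vertical section of $\mathcal T$ is an interval symmetric about $\zeta=0$, so $G_\mu\mathcal T\subset\mathcal T$. ∎

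### A.4 Completion of the Proof

Part (ii) follows from Theorem 6.1(ii) and (iv). For part (i), let $\mu\le1$ and set

$$
h_0=\min\Big\{\delta,\frac1{2k}\Big\},\quad h=h_0\sqrt{1-\beta_1},\quad \theta=\frac{q(1+\mu)h^2}2,\quad a=\frac\kappa\theta,\quad \gamma=\frac{1-q}h+\frac{ha}2.
$$

**Choice of $\bar\beta_k$.** We may assume $q\ge1/2$, so that $h^2/4\le\theta\le h^2$. From $\mu q\ge\beta_1$ we get $0<\kappa\le(1-q)(1-\beta_1)$. From $\beta_1\le q$ we get $1-q\le1-\beta_1$. Therefore

$$
0<a\le\frac{4(1-q)}{h_0^2},\qquad 0<\gamma\le\frac{\sqrt{1-q}}{h_0}+\frac a2.
$$

Choose $\bar\beta_k$ so that $a,\gamma\le\delta$ for all $\beta_2\ge\bar\beta_k$. This choice does not depend on $\beta_1$. Let $\mathcal T$ be the set from Lemma A.4.

**Factorization of the Adam step.** Put $\sigma_t=(\theta B_t)^{1/(k-2)}$, which is non-decreasing. For $\sigma>0$ define $Z(y,\pi,\sigma)=(\xi,\zeta)$ by $\xi=y/\sigma$ and

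$$
\zeta=\frac{(1-q)y+\theta\sigma^{2-k}\pi}{h\sigma}-\frac h2f(\xi)=\gamma\xi+\sigma^{1-k}\Big(\frac{\theta\pi}h-\frac h2y^{k-1}\Big).\tag{15}
$$

For $t\ge1$, let

$$
z_t=(\xi_t,\zeta_t)=Z(y_t,\pi_{t-1},\sigma_t),\qquad z_t'=(\xi_t',\zeta_t')=Z(y_t,\pi_{t-1},\sigma_{t-1}).
$$

The second expression in (15) shows that $z_t=S_{\sigma_{t-1}/\sigma_t}(z_t')$. The numerator in the first expression equals $\hat w_t$ for $z_t$, and equals $w_{t-1}$ for $z_t'$. Dividing (7) by $qB_th\sigma_t$ gives

$$
\frac{w_t}{h\sigma_t}=\mu\Big(\zeta_t+\frac h2f(\xi_t)\Big)-\frac{(1+\mu)h}2f(\xi_t)=\mu\zeta_t-\frac h2f(\xi_t).
$$

Since $\xi'_{t+1}=\xi_t+w_t/\sigma_t$ and $\zeta'_{t+1}=w_t/(h\sigma_t)-\frac h2f(\xi'_{t+1})$, we obtain

$$
z'_{t+1}=V(G_\mu z_t).
$$

So if $z_1'\in\mathcal T$, then $z_t,z_t'\in\mathcal T$ for all $t\ge1$.

**The initial state.** Let $\xi_0=x_0/\sigma_0$. Then $\xi_0^{k-2}=(1-\beta_1)u_0/\theta\le4u_0/h_0^2$. By (10), $|\Delta_0|\le\sqrt{1-\beta_1}\,|x_0|$, so

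$$
|w_0|=\frac{|\Delta_0+(1-q)x_0|}q\le4\sqrt{1-\beta_1}\,|x_0|.
$$

Hence $|\xi_1'|\le5|\xi_0|$ and $|\zeta_1'|\le4|\xi_0|/h_0+|\xi_1'|^{k-1}+|\xi_1'|$. For small enough $c_k$, the bound $u_0\le c_k$ therefore gives $\mathcal E(z_1')\le1/2$.

**Convergence.** On $\mathcal T$ we have $\xi^{k-2}\le3k$. Applying this to $z_t$ and $z'_{t+1}$ gives $\max\{y_t^{k-2},y_{t+1}^{k-2}\}\le3kh^2B_t$. Since $3k(k-1)h^2<1-\beta_1\le2(1-b)$, Lemma A.2 shows that $y_t$ is bounded. ∎

## Appendix B. Proof of the Explicit Basin Theorem 4.3

Let $\Theta=2q(1-\mu)/(k-1)$, so that $\Theta\ge k\kappa$ by (11). Put $Y_t=(\Theta B_t)^{1/(k-2)}$ and $U_t=(-Y_t,Y_t)$. These intervals increase with $t$, and

$$
W_t(\pm Y_t)=Y_t^k\Big(\frac1k-\frac\kappa{2\Theta}\Big)\ge\frac{Y_0^k}{2k}.
$$

On $U_t$ we have $W_t''\le\ell qB_t$, where $\ell=2(1-\mu)-\kappa/q\ge0$.

**The initial energy.** Let $\alpha=u_0\omega_0\in[0,1)$. Then

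$$
B_0=\frac{x_0^{k-2}}{(1-\beta_1)u_0},\qquad y_1=\frac{(1-\alpha)x_0}q,\qquad \pi_0=-\alpha B_0x_0.
$$

Since $y_1\pi_0\le0$ and $u_0\le(1-\beta_1)/(2k)$, expansion (9) gives

$$
H_0\le\frac{y_1^k}k+\frac{\alpha^2B_0x_0^2}2\le\frac{x_0^k}k\Big(q^{-k}+\frac14\Big).
$$

Let $r=(x_0/Y_0)^{k-2}=(1-\beta_1)u_0/\Theta$, so that $r\le(k-1)/(4kq)$. Because $\kappa\ge(1-q)(1-\mu)$, condition (11) gives $1/q\le1+\frac2{k(k-1)}$.

- For $k=4$, this yields $r\le7/32$ and $q^{-k}<2$.
- For $k\ge6$, it yields $r\le1/4$ and $q^{-k}\le e^{2/5}<3/2$.

In both cases $r(q^{-k}+1/4)<1/2$. As $(x_0/Y_0)^k\le r$, we conclude that $H_0<Y_0^k/(2k)$ and $y_1\in U_0$.

**Proof of (i).** Apply Lemma A.1(b) inductively with $F=W_t$, $Q=qB_t$, $\beta=\mu$ and $U=U_t$. Lemma 4.1 supplies the step equation and the bound $F_*\le H_{t-1}$. For every $t\ge1$ we obtain

$$
y_t,y_{t+1}\in U_t,\qquad H_t\le H_{t-1}-\frac\kappa2B_tw_t^2.
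$$

Since $(k-1)\Theta<2(1-\mu)\le2(1-b)$, Lemma A.2 shows that $y_t$ is bounded and $B_t\to B_\infty<\infty$. Thus $H_t$ is bounded below, and $w_t\to0$.

The sequence $\pi_t=B_t(qy_{t+1}-y_t)$ is bounded, so $\hat w_t=w_{t-1}+(B_t^{-1}-B_{t-1}^{-1})\pi_{t-1}\to0$. By (7), every limit point of $y_t$ solves $y^{k-1}=\kappa B_\infty y$. This equation has three real roots and $w_t\to0$, so $y_t$ converges.

**Proof of (ii).** If $y_\infty\ne0$, then $y_\infty^{k-2}=\kappa B_\infty$ and $\pi_t\to-(1-q)B_\infty y_\infty$. Substitute these limits into

$$
\frac{x_{t+1}}{x_t}=\frac{qy_{t+1}}{y_t},\qquad \omega_t=-\frac{(1-\beta_1)\pi_t}{y_t^{k-1}},\qquad u_t=\frac{y_t^{k-2}}{(1-\beta_1)B_t}.
$$

**Proof of (iii).** The extra bound gives $\alpha\le1-q$, so $w_0/y_1=(1-q-\alpha)/(1-\alpha)\in[0,1-q]$. Hence

$$
H_0\le y_1^2\Big(\frac{y_1^{k-2}}k-\frac{\kappa'B_0}2\Big).
$$

Also $y_1^{k-2}\le q^{2-k}(1-\beta_1)u_0B_0<2\kappa'B_0$. Since $k\ge4$, it follows that $H_0<0$. If $y_\infty$ were $0$, then $H_t\to0$, contradicting $H_t\le H_0$. The almost-everywhere claim is Theorem 6.1(iii). ∎

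## Appendix C. Proof of the Local Convergence Theorem 5.1

**Proof of (i).** For a positive diagonal matrix $B$, define

$$
\Phi_B(y,\pi)=\big(y^+,\ \mu q\pi-\nabla P(y^+)\big),\qquad y^+=(y+B^{-1}\pi)/q.
$$

With $B_*=D/\kappa$, the point $z^*=(y^*,-(1-q)B_*y^*)$ is fixed by $\Phi_{B_*}$. Use the variables $(y,B_*^{-1}\pi)$ and an eigenbasis of $D^{-1}\nabla^2P(y^*)$. The derivative at $z^*$ then splits into blocks

$$
\begin{pmatrix}1/q&1/q\\-\kappa\nu_j/q&\mu q-\kappa\nu_j/q\end{pmatrix}.
$$

Each block has determinant $\mu<1$ and trace $1+\mu-\kappa(\nu_j-1)/q$. By (12), the trace has absolute value less than $1+\mu$. So the spectral radius is less than $1$.

In a suitable norm there are therefore a closed ball $\mathcal N$ of radius $r$ about $z^*$, a number $\vartheta<1$ and a small $r'>0$ with the following properties. On $\mathcal N$ we have $y\ne0$. Whenever $\|B-B_*\|\le2r'$, the map $\Phi_B$ is $\vartheta$-Lipschitz on $\mathcal N$ and moves $z^*$ by at most $(1-\vartheta)r/2$.

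For small $s>0$, put $z_t=(y_t/s,\pi_t/s^{k-1})$ and $\bar B_t=B_t/s^{k-2}$. As long as $z_t\in\mathcal N$ and $\|\bar B_t-B_*\|\le2r'$, relations (1), (2) and (5) give

$$
z_{t+1}=\Phi_{\bar B_t}(z_t)+O(sq^t),\qquad \bar B_{t+1}^2=\bar B_t^2+O(s^2q^{2t}),
$$

with constants independent of $s$ and $t$. Fix $s$ small, and start with $z_0\in\operatorname{int}\mathcal N$ and $\|\bar B_0-B_*\|<r'$. These conditions define a nonempty open subset of $\mathcal S$.

The first error is at most $(1-\vartheta)r/2$, and the total change in $\bar B_t$ is at most $r'$. By induction the estimates hold for all $t$, and $\bar B_t$ has a limit $\bar B_\infty$. The map $\Phi_{\bar B_\infty}$ is a contraction of $\mathcal N$, and $z_{t+1}=\Phi_{\bar B_\infty}(z_t)+o(1)$. So $z_t$ tends to its fixed point, whose $y$-component is nonzero.

**Proof of (ii).** For each nonempty $S\subset\{1,\dots,d\}$, consider the smooth map $F_S(y)=(\partial_iP(y)/y_i)_{i\in S}$ on the vectors with support exactly $S$. By Sard's theorem, there is a positive diagonal matrix $D_0$ whose entries indexed by $S$ form a regular value of $F_S$, for every $S$.

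Let $y^*$ minimize $P(y)-\frac12|y|_{D_0}^2$. This function is coercive and takes negative values, so $y^*$ exists and is nonzero. We have $\nabla P(y^*)=D_0y^*$ and $\Sigma:=\nabla^2P(y^*)-D_0\succeq0$. Let $S$ be the support of $y^*$. The derivative of $F_S$ at $y^*$ is $\operatorname{diag}(1/y_i^*)_{i\in S}\,\Sigma_{SS}$, and it is invertible. Hence $\Sigma_{SS}\succ0$.

Obtain $D$ from $D_0$ by halving the entries outside $S$. Then $(y^*,D)$ is still a profile, and $\nabla^2P(y^*)-D=\Sigma+(D_0-D)$ is a sum of two positive semidefinite matrices. A vector in both kernels is supported in $S$ and annihilated by $\Sigma_{SS}$, so it is zero. Thus $\nabla^2P(y^*)\succ D$, and all $\nu_j>1$.

Finally, if $\mu<1$ and $q>(\nu-1)/(\nu+1)$, then $0<\kappa(\nu_j-1)\le(1-q)(\nu-1)<2q$. This gives (12). ∎

## Appendix D. Proof of the Coupled Convergence Theorem 5.2

Positive constants $c,C$ depend only on $L$, $\mathcal C$ and $M$. We will choose a radius $R$, then a large number $N\ge1$, and finally $\eta_0\le1/(2M)$. Under (13),

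$$
q\ge\beta_2\ge\frac12,\qquad 1-q\le M\eta,\qquad \frac\eta M\le1-\mu\le1-\beta_1\le(1+kM^2)(1-\mu).\tag{16}
$$

The last inequality uses $1-\mu q^k\le(1-\mu)+k(1-q)$. The hypotheses on $L$ and (1) show that $L>0$ away from $0$, and that $L/\langle x,\nabla L\rangle$ is bounded on bounded sets.

**Step 1: reaching a small state.** Let $T=\lceil N/(1-\beta_2)\rceil$. Then

$$
T\eta\ge N/M,\qquad \beta_2^T\le e^{-N},\qquad \beta_2^{2T}\ge4^{-2(N+1)}.
$$

So for $t\le2T$, every coordinate of $v_t$ is at least $\underline v=c\,4^{-2(N+1)}$. Note that

$$
K_t=\frac\eta{1-\beta_1}\sum_i\frac{m_{t,i}^2}{\sqrt{v_{t,i}}}.\tag{17}
$$

By (16), $K_0$ and $E_0$ are at most a constant $C_0$. Let $\Lambda$ bound $\|\nabla^2L\|$ on the bounded set $U=\{L<C_0+1\}$. If $2\Lambda\eta_0\le\sqrt{\underline v}$, then $\nabla^2L\preceq\frac{1-\beta_1}2A_t$ on $U$ for $t\le2T$. Lemma A.1(b) and (14) give, by induction,

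$$
E_t\le E_{t-1}-\frac{1-\beta_1}4K_t\qquad(1\le t\le2T).
$$

Hence $x_t,x_{t+1},m_t,v_t$ are bounded by $C$ for $t\le2T$, and $(1-\beta_1)\sum_{t\le2T}K_t\le C$. By (16) and (17),

$$
\sum_{t\le2T}K_t\le\frac C\eta,\qquad \sum_{t\le2T}|m_t|^2\le\frac C\eta.
$$

Let $J_t=\langle x_{t+1},p_t\rangle$. Then $(1-\beta_1)|J_t|\le C|m_t|$ and $|J_t|\le C/\eta$. Relation (4) gives $J_t=\beta_1J_{t-1}-\langle x_t,g_t\rangle+K_t$. Summing and using the Cauchy–Schwarz inequality,

$$
\sum_{t=1}^T\langle x_t,g_t\rangle=\sum_{t=1}^TK_t+J_0-J_T-(1-\beta_1)\sum_{t=0}^{T-1}J_t\le\frac C\eta+C\sqrt{\frac T\eta}.
$$

Since $L(x_t)\le C\langle x_t,g_t\rangle$, the sum $\sum_{t=0}^{T-1}E_t$ satisfies a bound of the same form. By monotonicity, $E_t\le C/\sqrt N$ for $T-1\le t\le2T$. Also

$$
\|v_{2T}\|_\infty\le Ce^{-N}+\max_{T<t\le2T}|g_t|^2.
$$

The sublevel sets of $L$ shrink to $\{0\}$. So there are numbers $\epsilon_N\to0$, independent of the hyperparameters, that bound $E_{2T}$, $|x_{2T+1}|$ and $\|v_{2T}\|_\infty$.

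**Step 2: trapping the rescaled iterates.** Restart the clock at $2T$, and define the rescaled variables from the new time zero. Now

$$
E_0\le\epsilon_N,\qquad |y_1|\le2\epsilon_N,\qquad \underline v\le v_{0,i}\le\epsilon_N.
$$

From $\kappa\le(1-q)(1-\beta_1)$ and (16),

$$
\kappa B_t\preceq M\operatorname{diag}\big(\sqrt{\beta_2^{-t}v_t}\big).\tag{18}
$$

We have $w_0=(1-q)y_1+\Delta_0$, $\mu q(1-q)^2\le\kappa$ and $\mu q\le2^{k/2}b$. Therefore

$$
H_0\le L(y_1)+\kappa|y_1|_{B_0}^2+\mu qK_0\le L(y_1)+M\sqrt{\epsilon_N}\,|y_1|^2+CE_0.
$$

This upper bound tends to $0$ as $N\to\infty$.

Let $R$ be small enough that (1) holds on $|x|\le R$, and suppose $\epsilon_N\le R^{2k-2}$. Assume inductively that

$$
|y_j|<R\quad(1\le j\le t),\qquad H_{t-1}\le H_0+\sum_{j=1}^{t-1}e_j.
$$

Since $(1-\beta_2)/(1-q^2)\le k-2$, we have coordinatewise

$$
\beta_2^{-t}v_t=v_0+(1-\beta_2)\sum_{j=1}^tq^{2j}\,\nabla L_j(y_j)^2\le CR^{2k-2}.
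$$

By (1) and (18), $W_t\ge c_1R^k-C_1R^{k+1}$ on the sphere $|y|=R$.

The last estimate in (1) gives $\big|\frac d{ds}\big(s^{-k}L(sy)\big)\big|\le C_2R^{k+1}$ for $0<s\le1$ and $|y|\le R$. Thus $|e_j|\le C_2(q^{j-1}-q^j)R^{k+1}$, and

$$
H_{t-1}+e_t\le H_0+C_2R^{k+1}.
$$

The constants $c_1,C_1,C_2$ do not depend on $R$, $N$ or $t$. We now make the three choices.

1. Choose $R$ with $(C_1+C_2)R\le c_1/2$.
2. Choose $N$ with $\epsilon_N\le R^{2k-2}$, $2\epsilon_N<R$ and $H_0<c_1R^k/2$. Then the induction starts at $t=1$, and $W_t>H_{t-1}+e_t$ on the sphere.
3. Choose $\eta_0$ small enough for Step 1, and so that on the ball $|y|<R$,

$$
\nabla^2W_t\preceq CR^{k-2}I\preceq\frac{\sqrt{\underline v}}{(1+kM^2)\eta}\,I\preceq2(1-\mu)qB_t.
$$

The last inequality follows from (16) and $B_t\succeq B_0$.

Lemma 4.1 and Lemma A.1(b), with $\ell=2(1-\mu)$, now give $|y_{t+1}|<R$ and $H_t\le H_{t-1}+e_t$. This closes the induction.

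In the original clock, $|x_{2T+t}|\le Rq^t$ for $t\ge1$, and $|x_t|\le C$ for $t\le2T$. Since $q^{2T}\ge4^{-2(N+1)}$, these bounds combine to $|x_t|\le C_*q^t$. ∎

## Appendix E. Proof of the Rigidity Theorem 6.1

**Proof of (i).** By (4), for each coordinate $i$,

$$
|g_{t,i}|\le\frac{\sqrt{v_{t,i}}\,|\Delta_{t,i}|+\beta_1\sqrt{v_{t-1,i}}\,|\Delta_{t-1,i}|}{\eta(1-\beta_1)}.\tag{19}
$$

Let $X_t=\max\{|x_{t-1}|,|x_t|,|x_{t+1}|\}$. Since $v_{t-1}\le v_t/\beta_2$, we get $|g_{t,i}|\le C\sqrt{v_{t,i}}\,X_t$. Hence

$$
\frac{\beta_2v_{t-1,i}}{v_{t,i}}=1-(1-\beta_2)\frac{g_{t,i}^2}{v_{t,i}}=1-O(X_t^2).\tag{20}
$$

Suppose $x_t\to0$. Then $v_{t,i}^{1/t}\to\beta_2$. By (1), for large $t$,

$$
|x_t|^{k-1}\le C\|v_t\|_\infty^{1/2}X_t.
$$

So $\rho=\limsup|x_t|^{1/t}\le1$ satisfies $\rho^{k-1}\le q^{k-2}\rho$, which gives $\rho\le q$. In particular $\sum X_t^2<\infty$, and (20) shows that $v_t/\beta_2^t$ has a finite positive limit.

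It follows that, for large $t$,

$$
|y_t|^{k-1}\le C'\max\{|y_{t-1}|,|y_t|,|y_{t+1}|\}.
$$

If $y_t$ were unbounded, some large $t$ would satisfy $|y_t|\ge|y_{t-1}|$ and $|y_t|^{k-2}\ge2C'$. This forces $|y_{t+1}|\ge2|y_t|$. By induction $|y_t|$ would at least double at every later step, contradicting $\rho\le q$.

**A volume estimate.** *If $0<r<1$ and $r^2\sqrt{\beta_2}<\beta_1$, then the initial states with $x_t=O(r^t)$ form a null set.*

The update (2) is the shear $(x,m,v)\mapsto(x-\eta m/\sqrt v,m,v)$ followed by

$$
(x,m,v)\mapsto\big(x,\ \beta_1m+(1-\beta_1)\nabla L(x),\ \beta_2v+(1-\beta_2)\nabla L(x)^2\big).
$$

As $\beta_1>0$, it is an injective $C^1$ map of $\mathcal S$ into itself with Jacobian determinant $(\beta_1\beta_2)^d$.

If $x_t=O(r^t)$, then (i) gives $v_t=O(\beta_2^t)$, and so $m_t=-\sqrt{v_t}\,\Delta_t/\eta=O(r^t\beta_2^{t/2})$. The initial state therefore lies, for some integer $n$, in the Borel set $Z_n$ on which

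$$
\|x_t\|_\infty\le nr^t,\qquad \|m_t\|_\infty\le nr^t\beta_2^{t/2},\qquad \|v_t\|_\infty\le n\beta_2^t\qquad\text{for all }t.
$$

Comparing the volume of the $t$-th image of $Z_n$ with that of this box gives

$$
(\beta_1\beta_2)^{dt}\operatorname{vol}(Z_n)\le(4n^3)^d\big(r^2\beta_2^{3/2}\big)^{dt}.
$$

Letting $t\to\infty$ shows that $\operatorname{vol}(Z_n)=0$.

**Proof of (ii).** Use (i) and the volume estimate with $r=q$, noting that $q^2\sqrt{\beta_2}=q^k<\beta_1$.

**Proof of (iii).** Suppose $y_t\to0$. By (1), $|\nabla L_t(y_t)|\le\epsilon_t|y_t|$ with $\epsilon_t\to0$. Put $\gamma_0=(1-q)/(2\|B_0^{-1}\|)$. If $|\pi_t|<\gamma_0|y_t|$ at a sufficiently late time $t$, then (5) gives

$$
|y_{t+1}|\ge\frac{1+q}{2q}|y_t|>|y_t|,\qquad |\pi_{t+1}|\le(\mu q\gamma_0+\epsilon_{t+1})|y_{t+1}|<\gamma_0|y_{t+1}|.
$$

The same inequalities would then hold at all later times, contradicting $y_t\to0$.

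Hence $|y_t|\le|\pi_t|/\gamma_0$ for all large $t$, and (5) gives $(1-\epsilon_t/\gamma_0)|\pi_t|\le\mu q|\pi_{t-1}|$. Thus $y_t=O(s^t)$ for every $s>\mu q$. Fix $s\in(\mu q,\sqrt\mu)$ and take $r=qs$. Then $r^2\sqrt{\beta_2}=s^2q^k<\beta_1$, and the volume estimate applies.

**Proof of (iv).** Suppose that $\limsup_t\|\Delta_t\|_\infty<\eta\frac{1-\beta_1}{1+\beta_1}$. By (19), there is $\vartheta<1$ such that $g_{t,i}^2\le\vartheta\max\{v_{t,i},v_{t-1,i}\}$ for large $t$. Then

$$
v_{t,i}\le\big(\beta_2+(1-\beta_2)\vartheta\big)\max\{v_{t,i},v_{t-1,i}\}.
$$

The factor is less than $1$, so the maximum is $v_{t-1,i}$, and $v_t\to0$ geometrically. Hence $\nabla P(x_t)\to0$. Since $|\nabla P(x)|\ge c|x|^{k-1}$ on all of $\mathbb R^d$, it follows that $x_t\to0$. ∎
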